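\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The exact cost of outliers in robust reduced-rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reduced-rank regression with $n$ observations, $m$ responses and $J$ outlying rows, the oracle inequality of She and Chen charges each outlier an unspecified multiple of $m+\log n$, in units of the noise variance. We determine the exact charge, with no condition on the design. Let $\tau$ solve $\tau-m\log(1+\tau/m)=2\log(n/J)$. Up to a factor arbitrarily close to one and a bounded additive term, an outlier costs at most $\max(m,\tau)$, and it costs only $m$ if its squared norm is somewhat larger than $\tau$. Gross outliers therefore incur no logarithmic term, even when masking makes them impossible to identify. The $\ell_0$-penalized estimator lacks this property for every value of its tuning parameter. Our estimator combines spectral shrinkage rules using weights obtained from a randomized forward search, and it adapts to the rank and to the number of outliers. Matching lower bounds give the minimax risk, including its constant, for all designs and ranks as $m+\log(n/J)\to\infty$.
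\end{abstract}

\section{Introduction}

Suppose that $m$ responses and $p$ predictors are recorded on $n$ units, some of which may be anomalous. Collecting the data in $Y=(y_1,\ldots,y_n)^\T\in\mathbb R^{n\times m}$ and $X=(x_1,\ldots,x_n)^\T\in\mathbb R^{n\times p}$, we study the mean-shift model
\begin{equation}\label{model}
Y=\mu^*+\mathcal E,\qquad \mu^*=XB^*+C^*.
\end{equation}
The design is fixed and has rank $q\ge1$, the unknown matrices $B^*$ and $C^*$ are nonrandom, and $\mathcal E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known. One expects $B^*$ to have low rank and $C^*$ to have few nonzero rows. The loss of an estimator is $M(\hat B-B^*,\hat C-C^*)$, where $M(B,C)=\|XB+C\|_\F^2$.

Building on the rank selection theory of Bunea et al.\ (2011) and the outlier model of She and Owen (2011), She and Chen (2017) proposed to solve
\begin{equation}\label{r4}
\min_{B,C}\ \frac12\|Y-XB-C\|_\F^2+P(C;\lambda)\quad\text{subject to } r(B)\le r,
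\end{equation}
where $r(\cdot)$ is the rank and $P$ is a row-wise penalty no smaller than the hard-thresholding penalty. Their main result, Theorem~3, takes $\lambda$ to be a large multiple of $\sigma(m+\log n)^{1/2}$. It states that a global minimizer satisfies
\begin{equation}\label{sc}
E\{M(\hat B-B^*,\hat C-C^*)\}\lesssim M(B-B^*,C-C^*)+\sigma^2r(q+m)+P(C;\lambda)+\sigma^2
\end{equation}
for every design and all $(B,C)$ with $r(B)\le r$. For a bounded penalty and $J$ outliers, the third term has order $\sigma^2J(m+\log n)$. Their Theorem~4 replaces $\log n$ by $\log(en/J)$ for a constrained estimator, and their Theorem~5 shows that this order is minimax.

Much of the later theory concerns rates for the coefficients under random designs; see Gao (2020), Thompson (2020) and Diakonikolas et al.\ (2026). Two finer phenomena are understood in simpler models. The first is the exact minimax constant. It is known for sparse vectors under orthogonal or Gaussian designs (Donoho et al., 1992; Su and Cand\`es, 2016). It is also known for orthogonal group-sparse models when the group size or the logarithmic term dominates (Donoho et al., 2013; Brzyski et al., 2019). For low-rank matrices without outliers, precise asymptotic risks appear in Donoho and Gavish (2014) and Gavish and Donoho (2017). The second phenomenon is that large sparse signals can be estimated without a logarithmic factor, under orthogonality or restricted eigenvalue conditions (Ndaoud, 2019; Feng and Zhang, 2019). The augmented design $(X,I)$ in \eqref{model} need not satisfy any such condition. To our knowledge, neither phenomenon has been established in the generality of \eqref{sc}.

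We establish both, for every design, through one oracle inequality. It reduces the constants on the bias and on the model dimension to $1+\delta$, removes the logarithmic term for all outliers above an explicit size, and gives the exact worst-case cost of the others. The main idea is that masked outliers are cheap to guess, although they may be impossible to detect. They can hide only among rows of high leverage, and the number of such rows is controlled by $q$.

Section~2 shows a limitation of \eqref{r4} and constructs the estimator. Section~3 gives the oracle inequality and the matching lower bounds. The proofs are in the Appendix.

We write $[n]=\{1,\ldots,n\}$, and use $a\wedge b$, $a\vee b$ and $a_+$ for the minimum, the maximum and the positive part. For a matrix $A$, $A_S$ is the submatrix of rows indexed by $S$, $A^-$ is the Moore--Penrose inverse, and $J(A)$ is the number of nonzero rows. The leverage of row $i\in S$ in $X_S$ is $x_i^\T(X_S^\T X_S)^-x_i$; these leverages sum to $r(X_S)$. The symbol $\lesssim$ hides a universal constant.

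Two quantities recur. For $0\le r\le q\wedge m$ and $0\le J\le n$, the model with rank $r$ and $J$ outliers has dimension
\[
d(r,J)=Jm+D\{r,q\wedge(n-J)\},\qquad D(r,k)=(r\wedge k)\{k+m-(r\wedge k)\}.
\]
Thus $d(r,J)\le r(q+m-r)+Jm$, with equality if $q+J\le n$. For $J\in[n]$, the detection level $\tau_J\ge0$ is defined by
\begin{equation}\label{tau}
\tau_J-m\log(1+\tau_J/m)=2\log(n/J),
\end{equation}
and we set $\tau_0=\tau_1$.

\section{Robust Reduced-Rank Regression by Forward Search}

\subsection{Motivation}

One might expect very large outliers to be harmless for \eqref{r4}, so that the logarithm in \eqref{sc} would reflect only the method of proof. Leverage prevents this.

\begin{theorem}\label{th:neg}
Let $m=1$, $n\ge4J\ge4$ and $h>0$. There are a design of rank $q=J$ and a pair $(B^*,C^*)$ with $J$ outliers, each of squared size at least $h\sigma^2$, with the following property. For every $\lambda\ge0$, any solution of \eqref{r4} with $r=1$ and $P(C;\lambda)=\lambda^2J(C)/2$ satisfies
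\[
E\{M(\hat B-B^*,\hat C-C^*)\}\gtrsim\sigma^2J\log(n/J).
\]
\end{theorem}

The model in this example has dimension $2J$. The excess risk arises because \eqref{r4} charges the same price for flagging any row, although the influential rows are few and could be flagged much more cheaply. The prices cannot simply be read from the hat matrix, since deleting some rows changes the leverages of the others. We therefore set them sequentially.

\subsection{The aggregation framework}

Fix $\delta\in(0,1]$, put $\eps=\delta/40$, and rescale $Y$ so that $(1+\eps)\sigma^2=1$. With an auxiliary standard Gaussian matrix $W$, form
\[
Y_1=Y+\sigma\eps^{1/2}W,\qquad Y_2=Y-\sigma\eps^{-1/2}W.
\]
These are independent observations of $\mu^*$, with noise variances $1$ and $1/\eps$. The first is used to build a distribution on outlier sets and a family of fits. The second is used to combine the fits.

\begin{algorithm}[Randomized forward search]\label{alg}
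Draw $j\in[n]$ with probability proportional to $2^{-j}$. With probability $1/2$, replace $X$ by zero for the rest of this algorithm. Draw a uniformly random order of the rows and a standard Gaussian matrix $G\in\mathbb R^{n\times m}$. All draws are independent. Start with $T=\emptyset$. For $t=1,\ldots,n$, let $i$ be the $t$th row and $R$ the set of earlier rows not in $T$, and proceed as follows.
\begin{enumerate}
\item[(a)] Compute the leverage $\ell$ of row $i$ in $X_{R\cup\{i\}}$, and the $i$th row $\rho$ of $Y_1-X\tilde B$, where $\tilde B=X_R^-(Y_1+G/\eps)_R$. Take $\tilde B=0$ if $R$ is empty.
\item[(b)] Call row $i$ suspect if $\ell>\eps^4$ or $\|\rho\|_2>(1+2\eps)(m+\tau_j)^{1/2}$.
\item[(c)] Add $i$ to $T$ with probability $o/(1+o)$, where $o=\eps^6t/n$ if the row is suspect and $o=j/n$ otherwise.
\end{enumerate}
\end{algorithm}

Let $\hat\pi(T)$ be the probability, given $Y_1$, that the search returns $T$.

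The fits use two rules for shrinking singular values. For a $k\times m$ matrix $Z$ with singular values $s_i$, put $N=k+m$, $\Lambda=2(1+\eps)N$ and $c=(|k-m|-1)_+$. Let $\mathcal F_l(Z)$, $l=1,2$, be the matrix obtained by replacing $s_i$ with $f_i^{(l)}$ in the singular value decomposition, where
\begin{align*}
f_i^{(1)}&=(s_i^2-\Lambda)_+^{1/2}\wedge\frac{(s_i^2-\Lambda)_+}{(\eps N)^{1/2}},\\
f_i^{(2)}&=s_i-\frac c{s_i}-\sum_{j=1}^{k\wedge m}\left\{\frac{s_i-s_j}{(s_i-s_j)^2+4N^{1/2}}+\frac{s_i+s_j}{(s_i+s_j)^2+4N^{1/2}}\right\}.
\end{align*}
Given $T\subset[n]$, let $U$ be an orthonormal basis of the column space of $X_{T^c}$. The fit $\hat\mu_{T,l}$ equals $Y_1$ on the rows in $T$ and $U\mathcal F_l\{U^\T(Y_1)_{T^c}\}$ on the other rows. The latter is read as zero if $X_{T^c}=0$. Our estimator is
\begin{equation}\label{est}
\hat\mu=E\Big(\sum_{T,l}w_{T,l}\,\hat\mu_{T,l}\Bigm|Y\Big),\qquad
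w_{T,l}\propto\hat\pi(T)\exp\big(-\eps\|Y_2-\hat\mu_{T,l}\|_\F^2/4\big),
\end{equation}
returned to the original scale. The weights sum to one, and the conditional expectation integrates out $W$. Each fit has the form $XB+C$ with $C$ supported on $T$. Averaging these pairs gives $(\hat B,\hat C)$ with $X\hat B+\hat C=\hat\mu$; any other such decomposition has the same loss.

\subsection{Connections to earlier methods}

Several ingredients are borrowed. The splitting of Gaussian noise is a device of Nemirovski (2000), and the exponential weights follow Leung and Barron (2006). With a fixed prior on subsets, as in Rigollet and Tsybakov (2011), these weights require no design condition but pay a multiple of $J\log(en/J)$. Our prior depends on the data, and its analysis uses a change of measure familiar from Catoni (2007). Growing a clean subset is a classical way to find outliers (Hadi and Simonoff, 1993). The exchangeability argument for leverages is close to that of Cohen et al.\ (2015), and equations of the form \eqref{tau} occur in block thresholding (Cai, 1999).

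The rule $\mathcal F_1$ is a Lipschitz modification of the optimal shrinker for square matrices (Shabalin and Nobel, 2013; Gavish and Donoho, 2017). The rule $\mathcal F_2$ adds a smoothed repulsion term to the estimator of Efron and Morris (1972), as in the rotationally invariant estimators of Troiani et al.\ (2022). The main new step is Lemma~\ref{le:code}, which bounds $\log\{1/\hat\pi(T)\}$ for every design without a factor $\log(n/J)$.

\section{Nonasymptotic Analysis with Exact Constants}

The bound below compares \eqref{est} with any coefficient matrix $B$ and any set $S$ of rows declared outlying. Its bias term is the minimum of $M(B-B^*,C-C^*)$ over matrices $C$ supported on $S$. Throughout, $A_\delta$ denotes a constant that depends only on $\delta$.

\begin{theorem}\label{th:main}
For all $n,m,p,X,B^*$ and $C^*$, the estimator \eqref{est} has the following property. For every $B$ with $r(B)\le r\le q\wedge m$ and every $S\subset[n]$ with $|S|\le J\le n$,
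\begin{equation}\label{main}
\begin{split}
&E\{M(\hat B-B^*,\hat C-C^*)\}\\
&\quad\le(1+\delta)\big[\|(\mu^*-XB)_{S^c}\|_\F^2+\sigma^2\{d(r,J)+J_-(\tau_J-m)_+\}\big]+A_\delta\sigma^2(J+1),
\end{split}
\end{equation}
where $J_-$ is the number of faint rows, meaning those $i\in S$ with $\|\mu_i^*-B^\T x_i\|_2^2<(1+\delta)\sigma^2\tau_J$.
\end{theorem}

The estimator uses neither $r$ nor $J$. Bounding $J_-$ by $J$, or taking a case in which $J_-=0$, gives two immediate consequences.

\begin{corollary}\label{co:upper}
(i) For every $(B,C)$, with $r=r(XB)$ and $J=J(C)$,
\begin{align*}
&E\{M(\hat B-B^*,\hat C-C^*)\}\\
&\quad\le(1+\delta)\big[M(B-B^*,C-C^*)+\sigma^2\{r(q+m-r)+J(m\vee\tau_J)\}\big]+A_\delta\sigma^2(J+1).
\end{align*}
(ii) Let $r^*=r(XB^*)$ and $J^*=J(C^*)$. If every nonzero row of $C^*$ has squared norm at least $(1+\delta)\sigma^2\tau_{J^*}$, then
\[
E\{M(\hat B-B^*,\hat C-C^*)\}\le(1+\delta)\sigma^2\{r^*(q+m-r^*)+J^*m\}+A_\delta\sigma^2(J^*+1).
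\]
\end{corollary}

\begin{remark}
For fixed $\delta$, part (i) implies that \eqref{est} satisfies \eqref{sc}, simultaneously for all ranks and all the penalties allowed there. Those penalties obey $2P(C;\lambda)\ge\sum_i(\|c_i\|_2^2\wedge\lambda^2)$. Delete the rows of $C$ with norm at most $\lambda$ and apply (i). The new bias is at most $2M(B-B^*,C-C^*)+4P(C;\lambda)$, and each remaining row costs $\sigma^2(m\vee\tau_J)\lesssim\lambda^2$ by \eqref{taubound} below.
\end{remark}

\begin{remark}
Part (ii) improves the order of the risk. Its hypothesis concerns the raw size of the outliers, with no adjustment for leverage, and it can hold when their positions are not identifiable. In the example of Theorem~\ref{th:neg}, with $h$ large, it gives risk $O(\sigma^2J)$. The penalized estimator is worse by a factor of order at least $\log(n/J)$.
\end{remark}

We next show that the constants and the threshold in Theorem~\ref{th:main} cannot be improved for any design. For $1\le J\le n$ and $h\ge0$, let $\mathcal S(r,J,h)$ consist of the pairs $(B^*,C^*)$ with $r(B^*)\le r$ and $J(C^*)\le J$ such that each nonzero row of $C^*$ has squared norm at least $h\sigma^2$. The class studied by She and Chen corresponds to $h=0$. Define
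\[
\mathcal R_X(r,J,h)=\inf_{(\hat B,\hat C)}\ \sup_{\mathcal S(r,J,h)}E\{M(\hat B-B^*,\hat C-C^*)\},
\]
where the infimum is over all estimators.

\begin{theorem}\label{th:lower}
Let $X$ be any design, $0\le r\le q\wedge m$ and $1\le J\le n$.

(i) For every $h\ge0$, $\mathcal R_X(r,J,h)\ge\sigma^2d(r,J)$.

(ii) If $0<\delta<1/2$ and $h\le(1-\delta)\tau_J$, then
\[
\mathcal R_X(r,J,h)\ge(1-2\delta)\sigma^2\{d(r,J)+J(\tau_J-m)_+\}-A_\delta\sigma^2J.
\]
\end{theorem}

\begin{corollary}\label{co:exact}
Fix $\delta\in(0,1)$ and consider any sequence of dimensions, designs and classes.

(i) If $h\le(1-\delta)\tau_J$, in particular if $h=0$, and if $m+\log(n/J)\to\infty$, then
\[
\mathcal R_X(r,J,h)=\{1+o(1)\}\,\sigma^2\{d(r,J)+J(\tau_J-m)_+\}.
\]

(ii) If $h\ge(1+\delta)\tau_J$, then $\mathcal R_X(r,J,h)/\{\sigma^2d(r,J)\}$ lies in $[1,A_\delta]$. It tends to one if $d(r,J)/J\to\infty$.
\end{corollary}

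\begin{remark}
The term $J(\tau_J-m)_+$ is the price of not knowing which rows are outlying. It vanishes exactly when
\[
m\ge\frac{2}{1-\log2}\log(n/J)\approx6.52\log(n/J).
\]
At the other extreme, $\tau_J\sim2\log(n/J)$ when $m=o\{\log(n/J)\}$. In all these regimes, the design enters the leading term of the minimax risk only through its rank.
\end{remark}

\begin{remark}
The results are statistical. The estimator sums over all subsets of rows, and we do not claim that it can be computed in polynomial time. It need not be exactly sparse or of low rank. Our proofs use Gaussian noise, whereas She and Chen note that their order bound extends to sub-Gaussian noise. Finally, when $m$ and $n/J$ both stay bounded, the remainder $A_\delta\sigma^2J$ is not negligible, and we identify only the order of the minimax risk.
\end{remark}

\appendix
\section{Proofs}

\subsection{Notation and elementary facts}

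We write $A_\eps$ for constants depending only on $\eps$, whose values may change between occurrences. Constants in $O(\cdot)$ are universal. Let $L=\log(n/J)$ and $I(u)=\{u-m\log(1+u/m)\}/2$. The function $I$ is convex and increasing on $[0,\infty)$, with $I(0)=0$, $I'\le1/2$ and $I(\tau_J)=L$. Since $\log(1+x)\le x\log2$ for $x\ge1$,
\begin{equation}\label{taubound}
\tau_J\ge2L,\qquad\text{and}\qquad \tau_J\le7L\ \text{ if }\ \tau_J\ge m.
\end{equation}
For $u\ge0$,
\begin{equation}\label{chi}
\frac{e^{-I(u)}}{m+u+1}\lesssim\pr(\chi_m^2\ge m+u)\le e^{-I(u)}.
\end{equation}
The upper bound is Chernoff's. For the lower bound, Stirling's formula shows that the density at $m+v$ is at least a constant times $e^{-I(v)}/(m+v)$; integrate over $v\in[u,u+1]$.

The function $k\mapsto D(r,k)$ is concave, vanishes at zero, and has slopes in $[0,m]$. Hence $d(r,J)$ is nondecreasing in $J$. Also $D(r,k)\ge k$ when $r\ge1$.

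\subsection{Proof of Theorem \ref{th:neg}}

Take $\sigma=1$ and let $e_i$ denote the coordinate vectors. For $k\in[J]$, let the $k$th column of $X$ be $e_{2k-1}\cos\phi+e_{2k}\sin\phi$, and let $c^*_{2k-1}=L^{1/2}/(2\sin\phi)$. The other entries of $C^*$ are zero, and $B^*$ is any nonzero vector. For small $\phi>0$ the outliers have the required size.

The vectors $v_k=e_{2k-1}\sin\phi-e_{2k}\cos\phi$, together with the $e_i$ for $i>2J$, form an orthonormal basis of the orthogonal complement of the column space of $X$. The criterion separates over the $J$ pairs of rows and the remaining rows. One nonzero shift fits a pair exactly. Thus, in this basis, the fitted mean is obtained by hard thresholding the coordinates of $Y$ at $\lambda$.

Let $g\sim N(0,1)$, and note that $v_k^\T\mu^*=L^{1/2}/2$ and $L\ge\log4$. If $\lambda^2\ge L$, the coordinates $v_k$ contribute risk at least $(JL/4)\pr(|g|<L^{1/2}/2)\gtrsim JL$. If $\lambda^2<L$, the other coordinates contribute at least
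\[
(n-2J)E(g^21_{g^2>L})\gtrsim nL^{1/2}e^{-L/2}=JL^{1/2}e^{L/2}\ge JL.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{th:main}}

We work on the scale $(1+\eps)\sigma^2=1$ and use three lemmas. The first is the standard bound for exponential weights.

\begin{lemma}\label{le:ew}
Let $Z\sim N(\mu,s^2I)$, let $f_k$ be finitely many fixed vectors, and let $\pi$ be a positive probability vector. If $w_k\propto\pi_k\exp\{-\|Z-f_k\|_2^2/(4s^2)\}$ and $\hat f=\sum_kw_kf_k$, then for every $k$,
\[
E\|\hat f-\mu\|_2^2\le\|f_k-\mu\|_2^2+4s^2\log(1/\pi_k).
\]
\end{lemma}

\begin{lemma}\label{le:code}
Fix $B$, $j\in[n]$ and $T\subset[n]$ with $|T|\le j$, and let $\Delta=\mu^*-XB$ have rows $\Delta_i$. Suppose that $j>\eps n$, or that $\|\Delta_i\|_2^2\ge(1+14\eps)(m\vee\tau_j)$ for all $i\in T$. Then
\[
E\log\{1/\hat\pi(T)\}\le\eps^2\{\|\Delta_{T^c}\|_\F^2+r(X_{T^c})1_{B\ne0}\}+A_\eps j.
\]
\end{lemma}

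The third lemma concerns the auxiliary problem without outliers. We include its proof because we need uniformity in the dimensions, the rank and the approximation error.

\begin{lemma}\label{le:mat}
Let $Z=\Theta+\Xi\in\mathbb R^{k\times m}$, where $\Xi$ is standard Gaussian. For $0\le r\le k\wedge m$, let $b^2$ be the squared Frobenius distance from $\Theta$ to the matrices of rank at most $r$. Then
\[
\min_{l=1,2}E\|\mathcal F_l(Z)-\Theta\|_\F^2\le(1+8\eps)\{b^2+r(k+m-r)\}+A_\eps.
\]
\end{lemma}

Put $j=J\vee1$ and $\Delta=\mu^*-XB$. If $j>\eps n$, take $T=S$. Otherwise take
\[
T=\{i\in S:\|\Delta_i\|_2^2\ge(1+14\eps)(m\vee\tau_J)\}.
\]
In both cases $T$ is nonrandom and Lemma~\ref{le:code} applies. Write $\beta^2=\|\Delta_{T^c}\|_\F^2$ and $q_T=r(X_{T^c})$. With $U$ as in the definition of the fits,
\[
\beta^2=\|(I-UU^\T)\mu^*_{T^c}\|_\F^2+\|U^\T\mu^*_{T^c}-U^\T X_{T^c}B\|_\F^2.
\]
Lemma~\ref{le:mat}, used with rank $r\wedge q_T$, therefore gives an $l$ such that
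\[
E\|\hat\mu_{T,l}-\mu^*\|_\F^2\le|T|m+(1+8\eps)\{\beta^2+D(r,q_T)\}+A_\eps.
\]
Condition on $Y_1$ and apply Lemma~\ref{le:ew} to $Y_2$, with $s^2=1/\eps$ and prior $\hat\pi(\cdot)/2$. Jensen's inequality, Lemma~\ref{le:code} and the bound $q_T1_{B\ne0}\le D(r,q_T)$ yield
\begin{equation}\label{almost}
E\|\hat\mu-\mu^*\|_\F^2\le(1+12\eps)\{\beta^2+|T|m+D(r,q_T)\}+A_\eps(J+1).
\end{equation}

We claim that the expression in braces is at most
\begin{equation}\label{claim}
\|\Delta_{S^c}\|_\F^2+(1+14\eps)\{d(r,J)+J_-(\tau_J-m)_+\}.
\end{equation}
If $j>\eps n$, this follows from $|S|m+D(r,q_S)\le d(r,|S|)\le d(r,J)$. If $j\le\eps n$, concavity of $D$ and $q\le n$ give
\[
D(r,q_T)\le D(r,q)\le\frac n{n-J}D\{r,q\wedge(n-J)\}\le(1+2\eps)D\{r,q\wedge(n-J)\}.
\]
Each row of $S\setminus T$ adds at most $(1+14\eps)\{m+(\tau_J-m)_+\}$ to $\beta^2$. When $\tau_J>m$, every such row is faint, because $(1+14\eps)(1+\eps)\le1+\delta$. This proves the claim.

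Combine \eqref{almost} and \eqref{claim}, recalling that $1=(1+\eps)\sigma^2$. Since $(1+12\eps)(1+14\eps)(1+\eps)\le e^{27\delta/40}\le1+\delta$, we obtain \eqref{main}.\hfill$\square$

\subsection*{Proof of Lemma \ref{le:ew}}

Let $v=\sum_kw_k\|f_k-\hat f\|_2^2$. Then $\|Z-\hat f\|_2^2=\sum_kw_k\|Z-f_k\|_2^2-v$ and $\dv\hat f=v/(2s^2)$. By Stein's formula, the risk is $E\sum_kw_k\|Z-f_k\|_2^2-s^2\dim(Z)$. Among probability vectors, $w$ minimizes
\[
\sum_kw_k\|Z-f_k\|_2^2+4s^2\sum_kw_k\log(w_k/\pi_k),
\]
and the second sum is nonnegative. Compare $w$ with the point mass at $k$ and take expectations.\hfill$\square$

\subsection*{Proof of Lemma \ref{le:code}}

Keep only the branch of Algorithm~\ref{alg} that draws the given $j$, and that replaces $X$ by zero if and only if $B=0$. This branch has probability at least $2^{-j-1}$. The replacement leaves $\Delta$ unchanged, and the design in use has rank $q_0=r(X_{T^c})1_{B\ne0}$ on $T^c$.

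Given $Y_1$, $G$ and the order, exactly one sequence of decisions returns $T$. Along it, $R$ is the set of earlier rows outside $T$. Thus $R$ and $\ell$ depend only on the order. If $o_i$ denotes the odds assigned to row $i$ along this sequence, its probability is $e^{-H}$, where
\[
H=\sum_{i\in T}\log(1+1/o_i)+\sum_{i\notin T}\log(1+o_i)\le\sum_{i\in T}\log(2/o_i)+\sum_{i\notin T}o_i.
\]

Let $Q$ be the law under which the $i$th row of $G$ has mean $-\eps\Delta_i$ for $i\notin T$, with everything else unchanged. Its Kullback--Leibler divergence from the original law is $\eps^2\beta^2/2$, where $\beta^2=\|\Delta_{T^c}\|_\F^2$. Change measure in the average of $e^{-H}$ over $G$ and the order, and apply Jensen's inequality. Averaging over $Y_1$ then gives
\begin{equation}\label{tilt}
E\log\{1/\hat\pi(T)\}\le(j+1)\log2+\eps^2\beta^2/2+E_QH.
\end{equation}

Under $Q$, the matrix $(Y_1+G/\eps)_{T^c}$ equals $X_{T^c}B$ plus independent centred Gaussian entries of variance $1+\eps^{-2}$. Fix the order and consider a row $i$ with $\ell\le\eps^4$. Since $\ell<1$, the vector $x_i$ lies in the row space of $X_R$, and $x_i^\T(X_R^\T X_R)^-x_i=\ell/(1-\ell)$. As $i\notin R$, its residual satisfies
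\begin{equation}\label{res}
\rho\sim N(\Delta_i,vI_m),\qquad 1\le v=1+(1+\eps^{-2})\frac{\ell}{1-\ell}\le1+\eps.
\end{equation}

\emph{Rows outside $T$.} Those that are not suspect contribute at most $n(j/n)=j$ to $H$.

For those with $\ell>\eps^4$, condition on the set $K$ of the first $t$ rows. The $t$th row is uniform on $K$. If it is outside $T$, then $\ell$ is its leverage in $X_{K\setminus T}$. At most $q_0/\eps^4$ rows of that matrix have leverage above $\eps^4$. The expected contribution of these rows is therefore at most
\[
\sum_{t=1}^n\frac{\eps^6t}{n}\cdot\frac{q_0}{\eps^4t}=\eps^2q_0.
\]

For a row with $\ell\le\eps^4$, write $\rho=\Delta_i+v^{1/2}g$ as in \eqref{res}. It can be suspect only if $\|\Delta_i\|_2>\eps$ or $\|g\|_2^2>m+\tau_j$. The first condition holds for at most $\beta^2/\eps^2$ rows outside $T$. The second has probability at most $j/n$ by \eqref{chi}. These rows contribute at most $\eps^4\beta^2+j$ in expectation.

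\emph{Rows in $T$.} For a row in position $t$,
\[
\log(2/o_i)\le\log(2\eps^{-6})+\log(n/t)+\log(n/j)\,1_{\{i\text{ is not suspect}\}}.
\]
The position is uniform, so $E\log(n/t)\le1$. If $j>\eps n$, the last term is at most $\log(1/\eps)$.

Otherwise, fix an order for which $\ell\le\eps^4$, since the row is suspect for all other orders. Put $\xi=\|\rho\|_2^2$. By \eqref{res} and the hypothesis on $\Delta_i$,
\[
E_Q\xi=\|\Delta_i\|_2^2+vm\ge(1+7\eps)(m+\tau_j),\qquad \mathrm{var}_Q(\xi)\le4vE_Q\xi.
\]
A row that is not suspect has $\xi\le(1+6\eps)(m+\tau_j)$. By Chebyshev's inequality, this has probability at most $A_\eps/(m+\tau_j)$. Since $2\log(n/j)\le\tau_j$, each row of $T$ contributes at most $A_\eps$ in expectation.

Altogether, $E_QH\le\eps^2q_0+\eps^4\beta^2+A_\eps j$. Substitution in \eqref{tilt} completes the proof.\hfill$\square$

\subsection*{Proof of Lemma \ref{le:mat}}

By transposition we may assume $k\ge m$. Put $N=k+m$, $a=k-m$ and $\Omega=b^2+r(N-r)$, so that $rN\le2\Omega$. Let $s_1\ge\cdots\ge s_m$ be the singular values of $Z$.

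We first record two facts. Rotate the columns so that the first $r$ correspond to the leading right singular vectors of $\Theta$. Project $Z$ onto the span of its first $r$ columns, which is independent of the other columns. This gives an approximation of rank $r$, and hence
\begin{equation}\label{tail}
E\sum_{i>r}s_i^2\le b^2+(k-r)(m-r).
\end{equation}
Next, a map that replaces $s_i$ by $f_i$ has, almost everywhere, the divergence
\begin{equation}\label{div}
\sum_i\Big(\frac{\partial f_i}{\partial s_i}+\frac{af_i}{s_i}\Big)+\sum_{i<j}\Big(\frac{f_i-f_j}{s_i-s_j}+\frac{f_i+f_j}{s_i+s_j}\Big);
\end{equation}
see Cand\`es et al.\ (2013). Dependence of $f_i$ on the other singular values adds only off-diagonal entries to the Jacobian. Stein's formula applies to both of our rules. Indeed, they are Lipschitz apart from the term $c/s_i$, which is the classical Efron--Morris correction and is present only when $a\ge2$.

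\emph{The first rule.} Write $f_i=f_i^{(1)}=f(s_i)$. The function $f$ is nondecreasing, has Lipschitz constant at most $K=4\eps^{-1/2}$, and satisfies
\[
s^2-(2+3\eps)N\le f(s)^2\le(s^2-\Lambda)_+.
\]
Stein's formula gives
\begin{equation}\label{stein1}
E\|\mathcal F_1(Z)-\Theta\|_\F^2=\|\Theta\|_\F^2-E\sum_if_i^2+2E\Big\{\dv\mathcal F_1-\sum_if_i(s_i-f_i)\Big\}.
\end{equation}
By \eqref{tail}, $E\sum_{i\le r}s_i^2\ge\|\Theta\|_\F^2-b^2+r(N-r)$. The first two terms on the right of \eqref{stein1} therefore sum to at most
\begin{equation}\label{first}
b^2-r(N-r)+(2+3\eps)rN\le(1+6\eps)\Omega+2r^2.
\end{equation}

Let $t_1\ge\cdots\ge t_m$ be the singular values of $\Xi$. Put $\tilde t_j=t_j+\theta N^{1/2}$, where $\theta>0$ is a small constant depending only on $\eps$, with $(2^{1/2}+2\theta)^2\le2+\eps$. Let $\mathcal A_0$ be the event $t_1\le(2^{1/2}+\theta)N^{1/2}$. The Gaussian bound $\pr(t_1>k^{1/2}+m^{1/2}+x)\le e^{-x^2/2}$ shows that $\pr(\mathcal A_0^c)\le e^{-\theta^2N/2}$. Let $\mathcal A$ be the part of $\mathcal A_0$ on which
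\begin{equation}\label{bulk}
\frac as+\sum_{j=1}^m\frac{2s}{s^2-\tilde t_j^2}\le s-(s^2-\Lambda)^{1/2}\qquad\text{for all }s\ge\Lambda^{1/2}.
\end{equation}

We claim that $\pr(\mathcal A)\to1$ as $N\to\infty$, uniformly in $a/N$. It suffices to consider sequences with $a/N\to\gamma\in[0,1]$. With $z=N/s^2\in(0,1/(2+2\eps)]$, inequality \eqref{bulk} reads
\begin{equation}\label{bulk2}
\frac aN+\frac2N\sum_j\frac1{1-z\tilde t_j^2/N}\le\frac{2(1+\eps)}{1+\{1-2(1+\eps)z\}^{1/2}}.
\end{equation}
On $\mathcal A_0$ the denominators in the sum are at least $\eps/3$. For $\theta$ small enough, replacing $\tilde t_j$ by $t_j$ thus changes the left side by at most $\eps/2$. After this replacement, the Marchenko--Pastur law gives the limit in probability
\[
\frac{1-(1-2z+\gamma^2z^2)^{1/2}}z\le\frac2{1+(1-2z)^{1/2}}.
\]
For $\gamma=1$ the limit is one, as follows directly from $m=o(N)$. The convergence is uniform in $z$, because the functions have a common Lipschitz constant on $\mathcal A_0$. The right side of \eqref{bulk2} exceeds the last bound by at least $\eps$, which proves the claim.

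Let $\kappa$ be the number of singular values of $\Theta$ above $\theta N^{1/2}$. Then $\kappa\le r+b^2/(\theta^2N)\le A_\eps\Omega/N$. Weyl's inequality gives $s_{\kappa+j}\le\tilde t_j$, so on $\mathcal A_0$ we have $s_i^2<\Lambda$ for $i>\kappa$.

On $\mathcal A$, the derivative terms and the pairs $i<j\le\kappa$ in \eqref{div} contribute at most $K\kappa^2$. By \eqref{bulk}, the remaining terms contribute
\[
\sum_{i:f_i>0}f_i\Big(\frac a{s_i}+\sum_{j>\kappa}\frac{2s_i}{s_i^2-s_j^2}\Big)\le\sum_if_i(s_i-f_i).
\]
On $\mathcal A_0\setminus\mathcal A$ the divergence is at most $KN\kappa$, and it is always at most $KN^2$. Since $f_i(s_i-f_i)\ge0$, equations \eqref{stein1} and \eqref{first} give
\begin{equation}\label{risk1}
E\|\mathcal F_1(Z)-\Theta\|_\F^2\le(1+6\eps)\Omega+2r^2+2K\kappa^2+2KN\kappa\,\pr(\mathcal A^c)+A_\eps.
\end{equation}
Here $2r^2+2K\kappa^2\le A_\eps\Omega^2/N^2$, and the next term is at most $\eps\Omega$ for large $N$. Consequently there is $c_\eps>0$ such that the lemma holds when $\Omega\le c_\eps N^2$ and $N$ is large. It also follows from \eqref{risk1} when $N$ is below any bound depending on $\eps$, because $r,\kappa\le N$.

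\emph{The second rule.} It remains to treat $\Omega>c_\eps N^2$ with $N$ large. For this it suffices to prove
\begin{equation}\label{risk2}
E\|\mathcal F_2(Z)-\Theta\|_\F^2\le\Omega+O(N^{23/12}).
\end{equation}
Set
\[
\eta=N^{1/4},\quad \nu=\sum_j(\delta_{s_j}+\delta_{-s_j}),\quad \mathcal G(z)=\int\frac{\rd\nu(y)}{z-y},\quad g(x)=\re\mathcal G(x+2\ii\eta).
\]
Then $\Gamma=Z-\mathcal F_2(Z)$ is obtained by replacing $s_i$ with $g(s_i)+c/s_i$. By Stein's formula the risk is $km-E\Phi$, where $\Phi=2\dv\Gamma-\|\Gamma\|_\F^2$.

The function $g$ is odd. The quantities $g'(x)$ and $g(x)/x$, and the total derivative of $g(s_i)$ with respect to $s_i$, are all $O(N/\eta^2)=O(N^{1/2})$. Moreover, $0\le a-c\le1$ and $2c(a-1)-c^2=c^2$. Hence \eqref{div} gives
\begin{equation}\label{Phi}
\Phi=\frac12\iint\frac{g(x)-g(y)}{x-y}\rd\nu(x)\rd\nu(y)-\frac12\int g^2\rd\nu+c^2\sum_is_i^{-2}+O(N^{3/2}),
\end{equation}
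with the quotient read as $g'(x)$ on the diagonal.

The next calculation is a smoothed form of the formula for free Fisher information in Voiculescu (1993). Write $\mathcal G(x+\ii\eta)=u(x)-\ii\pi\varrho(x)$. Thus $\varrho=P_\eta*\nu$, where $P_\eta$ is the Cauchy density of scale $\eta$. Cauchy's theorem gives $\int\mathcal G(x+\ii\eta)^3\rd x=0$, whose imaginary part is the identity $\int u^2\varrho=(\pi^2/3)\int\varrho^3$. The resolvent identity, followed by Poisson's formula for $\mathcal G^2$, gives
\begin{align*}
\iint\frac{g(x)-g(y)}{x-y}\rd\nu(x)\rd\nu(y)&=-\re\int\mathcal G(x+2\ii\eta)^2\rd\nu(x)\\
&=\int(\pi^2\varrho^2-u^2)\varrho=\frac{2\pi^2}3\int\varrho^3.
\end{align*}
Also $g=P_\eta*u$, so Jensen's inequality gives $\int g^2\rd\nu\le\int u^2\varrho$. Since $\varrho$ is even, \eqref{Phi} implies
\begin{equation}\label{Phi2}
\Phi\ge\frac{\pi^2}3\int_0^\infty\varrho^3+c^2\sum_is_i^{-2}-O(N^{3/2}).
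\end{equation}

Let $\bar c=c$ if $c\ge N^{11/12}$ and $\bar c=0$ otherwise. Define the even function
\[
V(x)=\{4(m-r)-(x-\bar c/x)^2\}_+,
\]
extended continuously at zero. Young's inequality gives $\pi^2\varrho^3/3\ge\varrho V-2V^{3/2}/(3\pi)$. The substitution $y=x-\bar c/x$, together with the symmetry $x\mapsto\bar c/x$ when $\bar c>0$, shows that
\[
\frac2{3\pi}\int_0^\infty V^{3/2}=\frac2{3\pi}\int_0^\infty\{4(m-r)-y^2\}_+^{3/2}\rd y=2(m-r)^2.
\]
On the support of $V$ we have $x^2+\bar c^2/x^2\le2N$. Thus $V\le2N$, and $V$ has Lipschitz constant $O(N^{7/12})$. For a standard Cauchy variable $\zeta$,
\[
\sup|P_\eta*V-V|\lesssim E\min(N,N^{7/12}\eta|\zeta|)\le N^{11/12}E|\zeta|^{1/2}\lesssim N^{11/12}.
\]
As $\int_0^\infty\varrho V=\sum_i(P_\eta*V)(s_i)$, we deduce from \eqref{Phi2} that
\[
\Phi\ge\sum_i\{V(s_i)+\bar c^2s_i^{-2}\}-2(m-r)^2-O(N^{23/12}).
\]
Each summand is nonnegative and is at least $4(m-r)+2\bar c-s_i^2$. Keep those with $i>r$, and use $a-\bar c=O(N^{11/12})$ and \eqref{tail}, to obtain
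\[
E\Phi\ge(k-r)(m-r)-b^2-O(N^{23/12}).
\]
This proves \eqref{risk2}.\hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}

Take $\sigma=1$. We first replace the rank constraint by a linear one, letting the singular values grow as in Donoho and Gavish (2014). Let $U$ be an orthonormal basis of the column space of $X$. Consider the space $\mathcal H$ of matrices $H$ below, and the associated matrices $\Theta_t(H)$:
\[
H=U\begin{pmatrix}H_{11}&H_{12}\\H_{21}&0\end{pmatrix},\qquad
\Theta_t(H)=U\begin{pmatrix}tI_r+H_{11}&H_{12}\\H_{21}&H_{21}(tI_r+H_{11})^{-1}H_{12}\end{pmatrix}.
\]
The space $\mathcal H$ has dimension $D(r,q)$. For bounded $H$ and large $t$, $\Theta_t(H)=XB$ for some $B$ of rank $r$. Moreover, $\Theta_t(H)-\Theta_t(0)\to H$ uniformly on bounded sets as $t\to\infty$.

The Bayes risk is invariant under translations. It is also continuous under uniformly small perturbations of a bounded prior, since the posterior means stay bounded and the laws of the data converge in total variation. For lower bounds we may therefore replace $XB^*$ by $H$, with any bounded prior on $\mathcal H$. We also use the standard fact that bounded priors give Bayes risks arbitrarily close to the dimension in a Gaussian location model.

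\emph{Part (i).} Choose $S$ with $|S|=J$ and $r(X_{S^c})=q'=q\wedge(n-J)$. Apply the preceding construction to $X_{S^c}$ with rank $r\wedge q'$. Give $\mu^*_S$ an independent bounded prior. For each $t$, translate that prior far enough that all rows of $C_S^*=\mu_S^*-X_SB^*$ have squared norm at least $h$. The Bayes risks on $S^c$ and $S$ add, and they can be made arbitrarily close to $D(r,q')$ and $Jm$.

\emph{Part (ii).} Write $\tau=\tau_J$. If $\tau\le m$, or if $L$ is below a constant depending on $\delta$, the conclusion follows from (i) and \eqref{taubound}. We may thus assume that $m<\tau\le7L$ and that $L$ is large.

Choose uniformly at random $J$ disjoint blocks of $\lfloor n/J\rfloor$ rows, and reveal them to the statistician. In each block, independently, choose one row uniformly and give it a shift uniform on the sphere of squared radius $(1-\delta)\tau$. This defines an admissible prior for $C^*$. Take $H$ independent of it.

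Split the loss into its components in $\mathcal H$ and $\mathcal H^\perp$. For the first component, reveal $C^*$. The resulting Bayes risk can be made arbitrarily close to $D(r,q)$. For the second, reveal $H$. The resulting Bayes risk is $\tr(\Pi\Sigma)$, where $\Pi$ projects onto $\mathcal H^\perp$, and $\Sigma$ is the expected conditional covariance of $\mathrm{vec}(C^*)$ given $C^*+\mathcal E$ and the blocks.

The construction is invariant under row permutations and under separate orthogonal transformations of the rows. Hence $\Sigma$ is a multiple of the identity. Since $\tr\Sigma\le J\tau\le7nLe^{-L}$,
\begin{equation}\label{low}
\mathcal R_X(r,J,h)\ge D(r,q)+\Big\{1-\frac{D(r,q)}{nm}\Big\}\tr\Sigma\ge(1-7Le^{-L})D(r,q)+\tr\Sigma.
\end{equation}

Consider one block. Let $z_i$ be its rows of $C^*+\mathcal E$, let $i_0$ be its outlier, and let $w_i$ be the posterior probability that $i_0=i$. The posterior mean of the block has squared norm at most $(1-\delta)\tau\sum_iw_i^2$, and $E\sum_iw_i^2=Ew_{i_0}$. Therefore
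\[
\tr\Sigma\ge J(1-\delta)\tau(1-Ew_{i_0}).
\]
The likelihood ratio for a spherical shift is nondecreasing in $\|z_i\|_2$. It follows that $w_{i_0}\le1/(1+N_0)$, where $N_0$ counts the other rows of the block with norm at least $\|z_{i_0}\|_2$.

Put $u=(1-\delta/2)\tau$. The variable $\|z_{i_0}\|_2^2$ has mean $m+(1-\delta)\tau$ and variance at most $6\tau$. It exceeds $m+u$ with probability at most $24/(\delta^2\tau)\le12/(\delta^2L)$. By convexity, $I(u)\le(1-\delta/2)L$. By \eqref{chi}, the number of other rows with squared norm at least $m+u$ is thus binomial, with mean at least a constant times $e^{\delta L/2}/L$.

Consequently $Ew_{i_0}\to0$ as $L\to\infty$, uniformly in the remaining parameters. For $L$ large enough in terms of $\delta$, \eqref{low} gives
\[
\mathcal R_X(r,J,h)\ge(1-2\delta)\{D(r,q)+J\tau\}\ge(1-2\delta)\{d(r,J)+J(\tau-m)\}.\tag*{$\square$}
\]

\subsection{Proof of Corollary \ref{co:exact}}

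Apply Theorem~\ref{th:main} with $B=B^*$ and $S$ equal to the row support of $C^*$, and apply Theorem~\ref{th:lower}. In both, replace $\delta$ by an arbitrary $\delta'<\delta\wedge1/2$. For (i), use $J_-\le J$. The remainders are negligible because $d(r,J)+J(\tau_J-m)_+\ge J(m\vee2L)$. For (ii), use $J_-=0$ and $d(r,J)\ge J$. The limits follow on letting $\delta'\to0$ after passing to the limit along the sequence.\hfill$\square$

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Brzyski, D., Gossmann, A., Su, W. and Bogdan, M. (2019). Group SLOPE -- adaptive selection of groups of predictors. \emph{J. Amer. Statist. Assoc.} 114, 419--433.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.

Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27, 898--924.

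Cand\`es, E. J., Sing-Long, C. A. and Trzasko, J. D. (2013). Unbiased risk estimates for singular value thresholding and spectral estimators. \emph{IEEE Trans. Signal Process.} 61, 4643--4657.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In \emph{Innovations in Theoretical Computer Science}.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Donoho, D. L. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2413--2440.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. R. Statist. Soc.} B 54, 41--81.

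Donoho, D. L., Johnstone, I. M. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory} 59, 3396--3433.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59, 335--347.

Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. \emph{Ann. Statist.} 47, 3069--3098.

Gao, C. (2020). Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 1139--1170.

Gavish, M. and Donoho, D. L. (2017). Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2137--2152.

Hadi, A. S. and Simonoff, J. S. (1993). Procedures for the identification of multiple outliers in linear models. \emph{J. Amer. Statist. Assoc.} 88, 1264--1272.

Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 3396--3410.

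Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. In \emph{Algorithmic Learning Theory}.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lecture Notes in Mathematics} 1738. Springer.

Rigollet, P. and Tsybakov, A. B. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39, 731--771.

Shabalin, A. A. and Nobel, A. B. (2013). Reconstruction of a low-rank matrix in the presence of Gaussian noise. \emph{J. Multivariate Anal.} 118, 67--76.

She, Y. and Chen,
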